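\documentclass[aps,prx,onecolumn,nofootinbib,10pt]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\cJ}{\mathcal J}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fn}{\mathfrak n}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fu}{\mathfrak u}
\newcommand{\gH}{\mathfrak g_{\mathrm H}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}

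\begin{document}

\title{Dithered Quantum Natural Gradient Follows the Orbit Flow with Polynomially Many Shots on Every Expressive Simple-Root Circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A circuit follows the intrinsic quantum natural-gradient (QNG) flow at reasonable measurement cost if its Fisher gap stays open, a property that is usually assumed. We prove it for circuits of simple-root $SU(2)$ gates acting on a highest-weight state, such as nearest-neighbor complex Givens circuits acting on a domain-wall Slater determinant. The layout may be any that reaches the whole orbit, including one with the least possible number of gates. The Fisher gap is bounded below by an absolute power of the distance from the state to one fixed complex hypersurface, up to a polynomial factor and uniformly over the parameters that prepare the state. Start from a uniformly random orbit state, and add to the Hamiltonian a small random Lie-algebra term that is periodically redrawn. With high probability, Tikhonov-damped QNG then keeps an inverse-polynomial gap and reproduces the intrinsic velocity field using polynomially many shots. For every Hamiltonian it reaches approximate intrinsic stationarity. For every Hamiltonian in the Lie algebra it reaches the ground energy to accuracy $\epsilon$, at a cost polynomial in the circuit size, the highest weight, and $1/\epsilon$, with no excitation-gap assumption. On one such family, Euclidean gradient flow from the same initialization is trapped with probability tending to one. On minimally embedded cominuscule orbits, a logarithmic fidelity barrier gives an explicit deterministic gap for all time.
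\end{abstract}

\maketitle

\section{Introduction}

Quantum natural gradient (QNG) preconditions the gradient of a variational circuit with the quantum Fisher information matrix (QFIM) \cite{Amari1998,Stokes2020}. Its purpose is to make the state descend along the geometry of the reachable manifold, whatever gates describe that manifold. On a highest-weight orbit the intrinsic problem is well understood, and an energy in the dynamical Lie algebra has no spurious local minima. The circuit, however, has singular points. Near them the QFIM acquires small eigenvalues, and inverting it from measurements becomes arbitrarily expensive.

Chen recently separated these two levels by factoring the QFIM through the circuit-to-orbit differential \cite{Chen2026}. That work shows that a circuit reproduces the orbit direction wherever the differential is onto. It also solves the fidelity flow on cominuscule orbits and bounds the shot cost of stationarity in terms of a known gauge projector and a uniform Fisher gap. Surjectivity and the gap along the trajectory remain hypotheses. Genericity of full rank does not supply them: a trajectory can run into a null set, and a generic gap can be exponentially small.

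We prove these properties for a class of circuits that exists on every highest-weight orbit $\cO$. Each gate belongs to the $SU(2)$ subgroup of a simple root, and the order and number of gates are arbitrary. The argument rests on the chain
\begin{equation}
f(\theta)\ \ge\ \frac{1}{3\ell\,\|\Pi_x\|^{2}}\ \ge\ \left(\frac{\min\{1,d(x,\Sigma)\}}{S}\right)^{C},
\qquad x=\psi(\theta).
\label{eq:chain}
\end{equation}
Here $f$ is the Fisher gap, $\ell$ is the number of gates, $S$ is the size of the instance, and $C$ is an absolute constant. The operator $\Pi_x$ is an oblique projector on the Lie algebra, and $\Sigma$ is the set of orbit states orthogonal to the lowest-weight state.

The lower bounds in \eqref{eq:chain} depend on the parameters only through the state, so drift along redundant directions is harmless. Moreover $\Sigma$ has real codimension two, so a slightly randomized curve misses it by an inverse-polynomial margin. These two facts turn the pointwise transfer criterion into a guarantee for a whole finite-shot run.

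\subsection{Contributions}

There are three main results. Each concerns a simple-root circuit whose image is the whole orbit.
\begin{enumerate}
\item We prove \eqref{eq:chain} for every semisimple Lie algebra, highest weight, and such layout (Theorem~\ref{thm:gap}).
\item We analyze Tikhonov-damped QNG with a uniformly random initial state and a small random dither of the Hamiltonian. With polynomially many shots and no knowledge of the Fisher kernel, it follows the intrinsic velocity field of any Hamiltonian (Theorem~\ref{thm:follow}). It reaches the ground energy of any Hamiltonian in the Lie algebra (Theorem~\ref{thm:converge}). Euclidean gradient flow can fail on the same task (Proposition~\ref{prop:euclid}).
\item We obtain gaps valid for all time in the continuous flow. Unmodified QNG inherits the integrable fidelity law of Ref.~\cite{Chen2026} with an inverse-polynomial gap when the target and initial state are random (Proposition~\ref{prop:plain}). On minimally embedded cominuscule orbits, that law supplies a barrier which keeps the gap open for every smooth objective, without randomness (Theorem~\ref{thm:barrier}).
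\end{enumerate}

\subsection{Related work and scope}

Earlier convergence theories exclude singular points or use many redundant parameters. Wiedmann et al.\ prove almost-sure convergence of nondivergent gradient descent when the circuit differential is onto everywhere \cite{Wiedmann2025}. You, Chakrabarti, and Wu treat a partially trainable random ansatz whose parameter count is polynomial in the dimension and a spectral ratio \cite{You2022}. Rank saturation and reachability are studied in Refs.~\cite{Larocca2023,Ngairangbam2026}, and Tsvelikhovskiy restores local surjectivity by appending gate blocks \cite{Tsvelikhovskiy2026}. Our circuit is fixed, may have singular points, and needs no surplus gates. Wierichs, Gogolin, and Kastoryano observed numerically that QNG avoids traps met by other optimizers \cite{Wierichs2020}.

Several tools are classical. The circuit map is a Bott--Samelson parametrization \cite{BottSamelson1958,Demazure1974}, and our lift is the infinitesimal dressing action \cite{LuWeinstein1990,Lu1999}. The bound on $\Pi_x$ is a condition-number theorem in the sense of Demmel \cite{Demmel1987}, and its proof uses a variant of Kato's transport formula \cite{Kato1950}. Avoidance of a complex discriminant by random paths comes from homotopy continuation and smoothed analysis \cite{ShubSmale1993,SpielmanTeng2004}. We use the tube estimate of Basu and Lerario \cite{BasuLerario2023}. The new results are the layout-independent Fisher bound and the training guarantees built on it.

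The theorems concern the optimizer and make no claim of quantum advantage, since Lie-algebra expectation values in these circuits can be computed classically \cite{Somma2006}. They do not cover long-range gates, general matchgates, or the purely real Givens gates of the experiment in Ref.~\cite{Chen2026}. Gates are noiseless. The polynomial exponents are large and have not been optimized.

\section{From simple-root circuits to a state-level Fisher bound}
\label{sec:gap}

A Borel subalgebra can be commuted through a simple-root gate at the price of a change in that gate. Its vector fields on the orbit are therefore available at every parameter value. The Fisher gap is then controlled by how well these fields span the tangent space.

\subsection{Orbits, circuits, and conventions}

Let $\fg$ be a complex semisimple Lie algebra with compact form $\fk$, compact simply connected group $K$, and Hermitian part $\gH=i\fk$. Fix simple roots $\alpha_i$ and write $\fn^{\pm}$ for the sums of the positive and negative root spaces. Let $\fg$ act faithfully and irreducibly on $\cH$ with highest weight $\Lambda$. The orbit $\cO=K[\Lambda]$ is a complex submanifold of $\mathbb P(\cH)$ of complex dimension $n$. It carries the Fubini--Study norm $|\cdot|$, the induced path distance $d$, and a uniform probability measure.

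Normalize the invariant form $(\cdot,\cdot)$ so that long roots have squared length $2$ in each simple ideal, and put $\|X\|^2=(X,X^*)$. Then $\|\ad X\|\le2\|X\|$, and a Hermitian $X$ acts on $\cH$ with $\|X\|_\op\le\|\Lambda\|\,\|X\|$.

\begin{definition}
Let $K_i\cong SU(2)$ be the subgroup of the simple root $\alpha_i$. The \emph{simple-root circuit} with layout $(i_1,\dots,i_\ell)$ is
\begin{equation}
\psi:\Theta=K_{i_1}\times\dots\times K_{i_\ell}\to\cO,
\qquad
\psi(U_1,\dots,U_\ell)=U_1\cdots U_\ell[\Lambda].
\end{equation}
It is \emph{expressive} if $\psi$ is onto. Its size is $S=\ell+\dim\fg+\|\Lambda\|$.
\end{definition}

Throughout, $C$ denotes an absolute constant and $\poly$ a quantity of the form $S^C$. Both may change between occurrences.

A tangent vector to $\Theta$ is a tuple $u=(u_j)$ with $u_j\in\fk_{i_j}$ and $\|u\|^2=\sum_j\|u_j\|^2$. It generates the curve $\theta e^{tu}=(U_je^{tu_j})_j$. With $B_\theta=d\psi_\theta$, the QFIM is $F=4B_\theta^*B_\theta$. This is the factorization of Ref.~\cite{Chen2026}, with the intrinsic factor absorbed into the metric. The \emph{Fisher gap} is
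\begin{equation}
f(\theta)=\lambda_{\min}\bigl(4B_\theta B_\theta^*\bigr)\quad\text{on }T_{\psi(\theta)}\cO .
\end{equation}
It vanishes when $B_\theta$ is not onto and otherwise equals the smallest nonzero eigenvalue of $F$.

For $X\in\fg$, let $X\cdot x$ be the velocity of $e^{tX}x$. Let $\fp_x$ be the stabilizer of $x$ in $\fg$. Its orthogonal complement $\fu_x$ is a nilpotent subalgebra. At $[\Lambda]$, unit vectors in the root spaces $\fg_{-\alpha}$ produce orthogonal velocities of squared length $(\Lambda,\alpha)$. This number is zero or lies in $[1/3,2S]$. By homogeneity,
\begin{equation}
|X\cdot x|^2\le2S\|X\|^2\quad(X\in\fg),
\qquad
|X\cdot x|^2\ge\tfrac13\|X\|^2\quad(X\in\fu_x).
\label{eq:speed}
\end{equation}

For any Hermitian operator $A$ on $\cH$, write $E_A(x)=\langle x|A|x\rangle$. Its intrinsic QNG field is
\begin{equation}
v_A=-\tfrac14\grad E_A .
\end{equation}
This is the tangential projection of $-\frac12(A-E_A)|x\rangle$. Hence $|v_A|\le\frac12\|A\|_\op$, and $v_A(x)=-\frac12A\cdot x$ when $A\in\gH$.

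Expressivity has a standard combinatorial description \cite{BottSamelson1958,Demazure1974}.

\begin{proposition}
\label{prop:expressive}
The following are equivalent: the circuit is expressive; $B_\theta$ is onto for some $\theta$; some subword of $s_{i_1}\cdots s_{i_\ell}$ carries $\Lambda$ to the lowest weight. The shortest expressive layouts have $\ell=n$.
\end{proposition}

\begin{proof}
Let $\mathsf B$ be the Borel subgroup. The minimal parabolic subgroups satisfy $\mathsf P_i=K_i\mathsf B$, so the image of $\psi$ is $\mathsf P_{i_1}\cdots\mathsf P_{i_\ell}[\Lambda]$. This is the union of the Schubert cells $\mathsf Bw[\Lambda]$ over subword products $w$. If the lowest weight occurs, the compact image contains the dense cell, so $\psi$ is onto and Sard's theorem gives a regular point. Otherwise the image has measure zero. The shortest Weyl element taking $\Lambda$ to the lowest weight has length $n$.
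\end{proof}

For $k$ fermions in $N$ modes, the gates are $SU(2)$ rotations of adjacent modes and the input is $|1^k0^{N-k}\rangle$. A layout is expressive exactly when some choice of swaps and identities moves all particles to the opposite end. The minimum is $k(N-k)$ gates, as in the standard Givens preparation circuits \cite{Kivlichan2018,Jiang2018}. Pure fermionic Gaussian states of fixed parity are obtained from adjacent hopping gates and pairing gates on the last bond.

\subsection{Lifting Borel velocities}

The following lift has a cost independent of the parameter value, including at singular points.

\begin{lemma}
\label{lem:lift}
For every $\theta\in\Theta$ and $b\in\fn^+$ there is $u$ with $B_\theta u=b\cdot\psi(\theta)$ and $\|u\|\le2\sqrt\ell\,\|b\|$.
\end{lemma}

\begin{proof}
Let $\mathfrak a$ be the Hermitian part of the Cartan subalgebra, and put $\mathfrak s=\mathfrak a\oplus\fn^+$. The real space $\fk_i\oplus\mathfrak s$ is the sum of the complex $\mathfrak{sl}_2$ of $\alpha_i$, the space $\mathfrak a\cap\ker\alpha_i$, and the remaining positive root spaces. It is therefore invariant under $K_i$. Starting from $b_0=b$, define
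\begin{equation}
\Ad_{U_j^{-1}}b_{j-1}=u_j+b_j,
\qquad u_j\in\fk_{i_j},\quad b_j\in\mathfrak s .
\end{equation}
Moving $b$ through the circuit gives
\begin{equation}
b\,U_1\cdots U_\ell=\sum_{j=1}^{\ell}U_1\cdots U_j\,u_j\,U_{j+1}\cdots U_\ell+U_1\cdots U_\ell\,b_\ell .
\end{equation}
Since $b_\ell$ preserves the ray $[\Lambda]$, we have $B_\theta u=b\cdot\psi(\theta)$.

Each $u_j$ is anti-Hermitian, so $\|b_j+b_j^*\|$ does not depend on $j$. Every $c\in\mathfrak s$ satisfies $2\|c\|^2\le\|c+c^*\|^2$, with equality on $\fn^+$. Thus $\|b_j\|\le\|b\|$ and $\|u_j\|\le2\|b\|$.
\end{proof}

\subsection{Distance to the singular hypersurface}

For a base point $o\in\cO$, put $\Sigma_o=\{x\in\cO:\langle o|x\rangle=0\}$. By the Bruhat decomposition, $Z\mapsto e^Zo$ is a biholomorphism from $\fu_o$ onto the dense set $\cO\setminus\Sigma_o$. At $x=e^Zo$ we have $\fg=\fu_o\oplus\fp_x$. Let $\Pi^o_x$ be the projector onto $\fu_o$ along $\fp_x$. Then
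\begin{equation}
(\Pi^o_xX)\cdot x=X\cdot x,
\qquad
\Pi^o_x=e^{\ad Z}\,\Pi^o_o\,e^{-\ad Z}.
\label{eq:Pi}
\end{equation}

Cramer's rule would bound $\Pi^o_x$ with an exponent that grows with the dimension. The next lemma shows that an absolute exponent suffices. It is proved in Appendix~\ref{app:gap}.

\begin{lemma}
\label{lem:condition}
If $0<\delta\le1$ and $d(x,\Sigma_o)\ge\delta$, then $\|\Pi^o_x\|_\HS\le(S/\delta)^C$.
\end{lemma}

Let $x_-$ be the lowest-weight ray, and abbreviate $\Sigma=\Sigma_{x_-}$ and $\Pi_x=\Pi^{x_-}_x$.

\begin{theorem}
\label{thm:gap}
For every simple-root circuit and every $\theta$ with $x=\psi(\theta)\notin\Sigma$, the inequalities \eqref{eq:chain} hold.
\end{theorem}

\begin{proof}
Write $v\in T_x\cO$ as $X\cdot x$ with $X\in\fu_x$, so that $\|X\|\le\sqrt3\,|v|$. The element $b=\Pi_xX$ lies in $\fu_{x_-}\subseteq\fn^+$ and satisfies $b\cdot x=v$. Lemma~\ref{lem:lift} gives $u$ with $B_\theta u=v$ and $\|u\|^2\le12\ell\|\Pi_x\|^2|v|^2$. This is the first inequality. The second is Lemma~\ref{lem:condition}.
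\end{proof}

\section{Finite-shot QNG without a gap hypothesis}
\label{sec:shots}

It remains to keep the state away from $\Sigma$. A fixed Hamiltonian can drive it there, for example when the ground state lies in $\Sigma$. A small random field prevents this while barely changing the velocity. Redrawing the field at short intervals stops estimation errors from accumulating against it.

\subsection{The dithered iteration}

Fix a Hermitian $H$ with $\|H\|_\op\le1$. Time is divided into epochs of length $\tau$, and each epoch into steps of length $\eta$. At the start of each epoch, draw a fresh $\zeta$ uniformly from the ball of radius $\varrho$ in $\gH$. For Slater states this is a random one-body field. Each step is the usual damped update
\begin{equation}
\theta\leftarrow\theta\,e^{\eta u},
\qquad
u=-(\widehat F+\gamma I)^{-1}\widehat g ,
\label{eq:update}
\end{equation}
where $\widehat F$ is a symmetric estimate of $F(\theta)$ and $\widehat g$ estimates $g=\nabla(E_{H+\zeta}\circ\psi)(\theta)$. We interpolate along each step to obtain $\theta(t)$ and $x(t)=\psi(\theta(t))$. Statements about $\dot x$ exclude the step boundaries.

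A \emph{uniform initialization} is any random $\theta(0)$ whose state is uniform on $\cO$. One can be built from independently sampled gates on a reduced subword \cite{Lu1999,Russell2017}.

A \emph{shot} returns a fresh unbiased sample, of magnitude at most $\poly$, of $E_H$, of $E_\zeta$, or of the fidelity between two circuit states. These functions have derivatives of order at most three bounded by $\poly$. Finite differences and Hoeffding's inequality therefore give
\begin{equation}
\|\widehat F-F\|\le\xi,
\qquad
\|\widehat g-g\|\le\xi
\label{eq:accuracy}
\end{equation}
with failure probability $\alpha'$ from $(S/\xi)^C\log(2/\alpha')$ shots.

\begin{theorem}
\label{thm:follow}
Take an expressive simple-root circuit with a uniform initialization, and let $T\ge1$ and $\epsilon,\alpha\in(0,1)$. There are choices of $\tau,\varrho,\eta,\gamma,\xi$, depending only on $S,T,\epsilon,\alpha$, for which the run to time $T$ uses at most $(ST/\epsilon\alpha)^C$ shots and has the following property. For every Hermitian $H$ with $\|H\|_\op\le1$, with probability at least $1-\alpha$,
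\begin{equation}
f(\theta(t))\ge\left(\frac{\epsilon\alpha}{ST}\right)^{C},
\qquad
\bigl|\dot x(t)-v_H(x(t))\bigr|\le\epsilon
\qquad(0\le t\le T).
\label{eq:follow}
\end{equation}
\end{theorem}

The proof combines an estimate for one step with an estimate for one epoch. Both are proved in Appendix~\ref{app:shots}. From here on, $P=S^{C_0}$ with a sufficiently large absolute constant $C_0$.

\begin{lemma}
\label{lem:step}
Let $\varrho\le1/S$ and $2\xi\le\gamma\le1$, and assume \eqref{eq:accuracy}. Throughout a step that starts at $\theta$,
\begin{equation}
|\dot x-v_{H+\zeta}(x)|\le\frac{\gamma}{f(\theta)}+\frac{P(\xi+\eta)}{\gamma^2}.
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:epoch}
There is $\tau=1/\poly$ such that the following hold for all $o\in\cO$ and $\delta>0$.
\begin{enumerate}
\item[(a)] A uniform $x\in\cO$ satisfies $\Pr[d(x,\Sigma_o)<\delta]\le P\delta^2$.
\item[(b)] Fix $x\in\cO$ and $0<\varrho\le1/S$. Let $y_t$ be the integral curve of $v_{H+\zeta}$ from $x$. For $0<t\le\tau$,
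\begin{equation}
\Pr_\zeta\bigl[d(y_t,\Sigma_o)<\delta\bigr]\le P\left(\frac{\delta}{t\varrho}\right)^{2}.
\end{equation}
\item[(c)] If a curve from $x$ satisfies $|\dot x-v_{H+\zeta}(x)|\le\epsilon_1\le1$ up to a time $t\le\tau$, then $d(x(t),y_t)\le P\epsilon_1$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:follow}]
Take $\tau$ from Lemma~\ref{lem:epoch}, let $J=\lceil T/\tau\rceil$, and set
\begin{equation}
\varrho=\frac{\epsilon}{S},
\qquad
\delta_0=\frac{\alpha\tau\varrho}{6PJ},
\qquad
\delta=\frac{\alpha(\delta_0\varrho)^2}{288PJ},
\qquad
\epsilon_1=\min\Bigl\{\frac\epsilon2,\frac\delta P\Bigr\}.
\end{equation}
Let $f_0=(\delta/S)^C$ be the gap that Theorem~\ref{thm:gap} guarantees at distance $\delta$ from $\Sigma$. Set
\begin{equation}
\gamma=\frac{\epsilon_1f_0}{2},
\qquad
\xi=\frac{\epsilon_1\gamma^2}{4P},
\qquad
\eta=\frac{\tau}{\lceil\tau/\xi\rceil}.
\label{eq:parameters}
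\end{equation}
All these numbers are at least $(\epsilon\alpha/ST)^C$. The stated shot budget therefore makes \eqref{eq:accuracy} hold at every step with probability at least $1-\alpha/4$. On that event, Lemma~\ref{lem:step} shows that a step starting at distance at least $\delta$ from $\Sigma$ obeys $|\dot x-v_{H+\zeta}|\le\epsilon_1$.

By Lemma~\ref{lem:epoch}(a), the initial distance to $\Sigma$ is at least $\delta_0$ with probability at least $1-\alpha/4$. Condition on the history up to the start of an epoch, and suppose that the distance is then at least $\delta_0$. The new $\zeta$ is independent of this history.

The ideal curve $y_t$ has speed at most one. Hence $d(y_t,\Sigma)\ge\delta_0/2\ge2\delta$ for $t\le\delta_0/2$. Cover $[\delta_0/2,\tau]$ by at most $2/\delta$ grid times with spacing $\delta$. By Lemma~\ref{lem:epoch}(b), the probability that $d(y_t,\Sigma)<3\delta$ at some grid time is at most
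\begin{equation}
\frac2\delta\cdot\frac{36P\delta^2}{(\delta_0\varrho)^2}=\frac{\alpha}{4J}.
\label{eq:union}
\end{equation}
Likewise $\Pr[d(y_\tau,\Sigma)<2\delta_0]\le\alpha/(4J)$. Outside these two events, $d(y_t,\Sigma)\ge2\delta$ throughout the epoch and $d(y_\tau,\Sigma)\ge2\delta_0$.

Now induct over the steps of the epoch. If all earlier steps started at distance at least $\delta$, Lemma~\ref{lem:epoch}(c) puts $x(t)$ within $P\epsilon_1\le\delta$ of $y_t$. Thus $d(x(t),\Sigma)\ge\delta$ throughout the epoch, and the next epoch starts at distance at least $2\delta_0-\delta\ge\delta_0$.

The total failure probability over $J$ epochs is at most $\alpha$. Finally, $|v_\zeta|\le S\varrho/2=\epsilon/2$, which gives the second inequality in \eqref{eq:follow}.
\end{proof}

Codimension two is used in \eqref{eq:union}, where a probability of order $\delta^2$ absorbs a union bound over order $1/\delta$ times. For real Givens gates the analogue of $\Sigma$ has codimension one, and this step fails.

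\subsection{Stationarity and ground-state convergence}

Control of the velocity is enough to transfer the convergence properties of the orbit flow.

\begin{theorem}
\label{thm:converge}
Take an expressive simple-root circuit with a uniform initialization, a Hermitian $H$ with $\|H\|_\op\le1$, and $\epsilon,\alpha\in(0,1)$. The dithered iteration can be run with parameters depending only on $S,\epsilon,\alpha$ and with at most $(S/\epsilon\alpha)^C$ shots so that, with probability at least $1-\alpha$, the following hold.
\begin{enumerate}
\item[(a)] The time average of $|\grad E_H(x(t))|^2$ over the run is at most $\epsilon^2$.
\item[(b)] If $H\in\gH$, the final energy is at most $E_0+\epsilon$, where $E_0$ is the least eigenvalue of $H$ on $\cH$.
\end{enumerate}
If $H\in\gH$ has $x_-$ as its unique ground ray, part~(b) also holds with no dither.
\end{theorem}

Part~(a) bounds the gradient on the orbit, so it excludes stalling caused by a singular chart. Expressivity is necessary for part~(b), because each point of $\cO$ is the unique ground ray of some element of $\gH$.

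For part~(b), the projector that controls the gap also provides a Lyapunov function once it is based at a ground state.

\begin{lemma}
\label{lem:lyapunov}
Let $H\in\gH$ with $\|H\|_\op\le1$. There is a ground ray $o\in\cO$ such that $\Phi(x)=\|\Pi^o_x\|_\HS^2$ tends to infinity at $\Sigma_o$ and satisfies
\begin{equation}
d\Phi(v_H)\le-\frac{(E_H-E_0)^2}{P},
\qquad
|d\Phi(v)|\le14\,\Phi^{3/2}|v|\quad(v\in T_x\cO).
\end{equation}
\end{lemma}

\begin{proof}
Choose a Cartan subalgebra and positive roots, unrelated to those of the circuit, for which $D=-H$ is dominant. Thus $D=\sum_ic_i\omega_i^\vee$ with $c_i\ge0$, where the $\omega_i^\vee$ are the fundamental coweights. The corresponding highest-weight ray $o$ is a ground ray, and $\fu_o\subseteq\fn^-$.

Write $\Pi=\Pi^o_x$ at $x=e^Zo$. By \eqref{eq:Pi}, $\Pi=\sum_\nu\Pi^{(\nu)}$, where $\nu$ runs over sums of positive roots, including zero, and $\Pi^{(\nu)}$ lowers weights by $\nu$. The flow of $v_H$ is $e^{tD/2}$. It conjugates $\Pi$ and multiplies $\Pi^{(\nu)}$ by $e^{-t\nu(D)/2}$. Hence
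\begin{equation}
d\Phi(v_H)=-\sum_\nu\nu(D)\,\|\Pi^{(\nu)}\|_\HS^2 .
\label{eq:dissipation}
\end{equation}

For a Cartan element $Y$ we have $\Pi Y=Y-e^{\ad Z}Y$. In particular, $\Pi\omega_i^\vee$ lies in the ideal of $\fn^-$ spanned by the roots that involve $\alpha_i$. So $\Pi^{(\beta)}\omega_i^\vee=0$ unless $\alpha_i$ occurs in the positive root $\beta$, and
\begin{equation}
\|\Pi^{(\beta)}H\|\le\poly\cdot\beta(D)\,\|\Pi^{(\beta)}\|_\HS .
\end{equation}
By faithfulness, $\beta(D)$ is a difference of eigenvalues of $H$, so $\beta(D)\le2$. Summing squares and using \eqref{eq:dissipation} gives $\|\Pi H\|^2\le-\poly\cdot d\Phi(v_H)$. The state $x$ is an eigenvector of $e^{\ad Z}H$ with eigenvalue $E_0$. Therefore $E_H(x)-E_0=\langle x|\Pi H|x\rangle\le2S\|\Pi H\|$, which proves the first inequality.

Differentiating the range and kernel conditions gives $d\Pi(X\cdot x)=-\Pi\,(\ad X)\,(1-\Pi)$. Take $X\in\fu_x$ with $X\cdot x=v$. The bounds $\|X\|\le\sqrt3|v|$ and $\|1-\Pi\|\le2\Phi^{1/2}$ give $|d\Phi(v)|\le8\sqrt3\,\Phi^{3/2}|v|$.

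If $\Phi$ stayed bounded along a sequence tending to $x\in\Sigma_o$, then $\fu_o\cdot x=T_x\cO$ by \eqref{eq:Pi}. This is impossible, because $\exp\fu_o$ preserves the nowhere dense set $\Sigma_o$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converge}]
Apply Theorem~\ref{thm:follow} with failure probability $\alpha/2$, a time $T$, and a velocity tolerance $\epsilon'$. Then
\begin{equation}
\frac{d}{dt}E_H\le-\tfrac14|\grad E_H|^2+\epsilon'|\grad E_H|
\le\min\Bigl\{\epsilon'^2,\ -\tfrac18|\grad E_H|^2+2\epsilon'^2\Bigr\}.
\label{eq:descent}
\end{equation}
The time average in part~(a) is thus at most $16/T+16\epsilon'^2$.

For part~(b), Lemmas~\ref{lem:epoch}(a) and~\ref{lem:condition} give $\Phi(x(0))\le Q:=(S/\alpha)^C$ with probability at least $1-\alpha/2$. Choose
\begin{equation}
T=\frac{32PQ}{\epsilon^2},
\qquad
\epsilon'=\frac{1}{50\,T\sqrt Q}.
\end{equation}
These values also suffice for part~(a). As long as $\Phi\le2Q$, Lemma~\ref{lem:lyapunov} gives
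\begin{equation}
\frac{d\Phi}{dt}\le-\frac{(E_H-E_0)^2}{P}+\frac{4Q}{5T}.
\end{equation}
Hence $\Phi<2Q$ on $[0,T]$ and $\int_0^T(E_H-E_0)^2dt\le2PQ$. At some time $E_H-E_0\le\epsilon/4$. By \eqref{eq:descent}, the energy later increases by at most $\epsilon'^2T\le\epsilon/2$.

If $o=x_-$, the bound $\Phi\le2Q$ already gives $f\ge1/(6\ell Q)$ by Theorem~\ref{thm:gap}. Set $\zeta=0$ and use \eqref{eq:parameters} with $f_0=1/(6\ell Q)$ and $\epsilon_1=\epsilon'$. Lemma~\ref{lem:step} and the preceding estimate then maintain the velocity tolerance and $\Phi\le2Q$ by induction over steps.
\end{proof}

\subsection{The roles of the metric and the initialization}

The convergence depends on the Fisher preconditioner. Consider one particle in $N$ modes and the shortest circuit, whose $j$th applied gate couples modes $j$ and $j+1$. Up to a multiple of the identity, let
\begin{equation}
H=\diag\bigl(\tfrac12,1,\dots,1,0\bigr).
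\end{equation}

\begin{proposition}
\label{prop:euclid}
From a uniform initialization, damped QNG with no dither reaches energy error $\epsilon$ on this instance with probability at least $1-\alpha$ using $(N/\epsilon\alpha)^C$ shots. From the same initialization, the exact Euclidean gradient flow on $\Theta$ has energy error at least $1/2$ at all times, with probability tending to one as $N\to\infty$.
\end{proposition}

\begin{proof}
The unique ground ray is $x_-$, so the first claim follows from Theorem~\ref{thm:converge}.

Let $q_j$ be the transfer probability of the $j$th gate, and let $y=\prod_{j\ge2}q_j$. The energy is $\frac12+q_1(\frac12-y)$, and $\|\nabla q_j\|^2=2q_j(1-q_j)$. The gradient flow therefore gives $\dot q_j\ge0$ for $j\ge2$, and
\begin{equation}
\frac{d}{dt}\log(1-q_1)=q_1(1-2y),
\qquad
\frac{d}{dt}\frac1y=-2q_1W,
\qquad
W=\sum_{j\ge2}\frac{1-q_j}{q_j}.
\end{equation}
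The function $W$ is nonincreasing. While $y\le1/4$, the first equation bounds $\int q_1dt$, so
\begin{equation}
\frac1{y(t)}\ge\frac1{y(0)}-4W(0)\log\frac{1}{1-q_1(0)}.
\label{eq:trap}
\end{equation}

For a uniform state, $q_j$ has law $\mathrm{Beta}(N-j,1)$ and $y$ has law $\mathrm{Beta}(1,N-2)$. The $j$th term of $W$ has mean $1/(N-j-1)$ for $j\le N-2$, and $q_{N-1}$ is uniform. With probability tending to one,
\[
W(0)\le\sqrt N,\qquad 1-q_1(0)\ge N^{-2},\qquad y(0)\le N^{-3/4}.
\]
The right side of \eqref{eq:trap} then exceeds $4$ for large $N$. Thus $y<1/4$ forever, and the energy stays at least $1/2$.
\end{proof}

The gap bound also depends on drawing the state, rather than the gates, uniformly. In the same circuit, the last amplitude has modulus $a=\prod_j\sqrt{q_j}$, with $|\grad a|^2=1-a^2$. For independent Haar gates, $\mathbb E\,a^2=2^{1-N}$ and $\mathbb E\|\nabla(a\circ\psi)\|^2=(N-1)2^{-N}$. The initial Fisher gap is then exponentially small with high probability.

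\section{Gaps for all time and cominuscule dynamics}
\label{sec:alltime}

The continuous flow admits bounds that do not deteriorate with time. They hold when the intrinsic trajectory has bounded length and a random orientation, or when a barrier repels the state from $\Sigma$.

\subsection{Unmodified flow for random targets}

\begin{proposition}
\label{prop:plain}
Let $\cJ$ be a smooth function on $\cO$ whose descent trajectories have length at most $L$. Take an expressive simple-root circuit with a uniform initialization and an independent Haar element $V\in K$. With probability at least $1-\alpha$, the flow $\dot\theta=-F^+\nabla(\cJ\circ V^{-1}\circ\psi)$ exists for all $t\ge0$, projects to the intrinsic QNG flow, and satisfies
\begin{equation}
\inf_{t\ge0}f(\theta(t))\ge\left(\frac{\alpha}{S(1+L)}\right)^{C}.
\end{equation}
\end{proposition}

\begin{proof}
The point $V^{-1}x(0)$ is independent of $V$. The intrinsic trajectory is therefore the image under $V$ of a curve independent of $V$. Cover that curve by at most $1+L/\delta$ balls of radius $\delta$. By Lemma~\ref{lem:epoch}(a), its image comes within $\delta$ of $\Sigma$ with probability at most $4P(1+L)\delta$ for $\delta\le1$. Choose $\delta$ to make this equal to $\alpha$.

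On the compact set $\psi^{-1}\{d(\cdot,\Sigma)\ge\delta\}$, Theorem~\ref{thm:gap} bounds the gap and makes $B_\theta$ onto. The pseudoinverse field is smooth near this set and lifts the intrinsic field, so the lifted trajectory exists for all time.
\end{proof}

For a fidelity loss on a cominuscule orbit, the principal angles decrease monotonically inside one flat \cite{Chen2026}, so $L\le\poly$. For a uniformly random target, every expressive layout thus realizes the conserved defect ratios of Ref.~\cite{Chen2026} exactly, with high probability and an inverse-polynomial gap. This is a statement about conditioning. The fidelity gradient itself can still be exponentially small.

\subsection{A deterministic fidelity barrier}

Let $\fg$ be simple and $\Lambda$ a cominuscule fundamental weight, as for Slater and Gaussian states. We use the following standard geometry \cite{Moore1964,Chen2026}. Every $x\in\cO$ has the form
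\begin{equation}
x=Rx_-,
\qquad
R=\exp\sum_{a=1}^r\vartheta_a(X_a-X_a^*),
\qquad
\tfrac\pi2\ge\vartheta_1\ge\dots\ge\vartheta_r\ge0,
\end{equation}
where $r$ is the rank of the symmetric space and the $X_a\in\fu_{x_-}$ generate commuting copies of $\mathfrak{sl}_2$. The angles are $1$-Lipschitz functions of $x$, and the flat has metric $\sum_ad\vartheta_a^2$. The fidelity with $x_-$ is $p=\prod_a\cos^2\vartheta_a$, and its gradient is tangent to the flat.

For Slater states, $\cos\vartheta_1$ is the least singular value of the bottom $k\times k$ block of an orthonormal orbital matrix. The fidelity $p$ is the squared modulus of the determinant of that block.

\begin{theorem}
\label{thm:barrier}
For an expressive simple-root circuit on such an orbit, the following hold.
\begin{enumerate}
\item[(a)] At every parameter, $f(\theta)\ge\ell^{-1}\cos^4\vartheta_1$.
\item[(b)] Let $\cJ$ be smooth with $|\grad\cJ|\le G$, and let $\mu>0$. From every parameter with $p>0$, the pseudoinverse QNG flow of $\cJ-\mu\log p$ exists for all $t\ge0$ and satisfies
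\begin{equation}
f(\theta(t))\ge\frac1\ell\,\min\Bigl\{1-e^{-\mu t/2},\ \frac{\mu^2}{\mu^2+G^2}\Bigr\}^2 .
\end{equation}
\item[(c)] If the Hessian of $\cJ$ is bounded above by $\beta\ge0$, every local minimum of $\cJ-\mu\log p$ on $\cO\setminus\Sigma$ satisfies $|\grad\cJ|^2\le2r\mu(\beta+2\mu)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~(a), put $\fu=\fu_{x_-}$ and let $P_\fu$ be the orthogonal projector onto it. In this embedding $|X\cdot x_-|=\|P_\fu X\|$, so $|b\cdot x|=\|P_\fu\Ad_{R^{-1}}b\|$.

By Moore's restricted-root theorem \cite{Moore1964}, $\fu$ has an orthonormal basis of joint weight vectors for the $r$ copies of $\mathfrak{sl}_2$, with integer weights $j_a\ge0$ and $\sum_aj_a\le2$. Since $\fu$ is abelian, these are highest-weight vectors, and lowering any of them leaves $\fu$ for its orthogonal complement. Thus $P_\fu\Ad_{R^{-1}}$ is diagonal on $\fu$, with entries $\prod_a\cos^{j_a}\vartheta_a\ge\cos^2\vartheta_1$. When $p>0$, every tangent vector $v$ is therefore $b\cdot x$ with $b\in\fu$ and $\|b\|\le|v|/\cos^2\vartheta_1$. Lemma~\ref{lem:lift} proves part~(a), which is trivial when $p=0$.

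For part~(b), the barrier contributes the velocity $\frac\mu4\grad\log p$, whose flow is $\dot\vartheta_a=-\frac\mu2\tan\vartheta_a$. This is the fidelity flow of Ref.~\cite{Chen2026} with time rescaled. The remaining velocity has norm at most $G/4$, so the upper derivative of $\vartheta_1$ obeys
\begin{equation}
\dot\vartheta_1\le-\frac\mu2\tan\vartheta_1+\frac G4 .
\end{equation}
The region $\tan\vartheta_1\le G/\mu$ is forward invariant. Outside it, $\frac{d}{dt}\log\sin\vartheta_1\le-\mu/4$. Hence $\cos^2\vartheta_1$ is at least the stated minimum. Also $\vartheta_1\le\max\{\vartheta_1(0),\arctan(G/\mu)\}$, so the parameters remain in a compact set on which $B_\theta$ is onto. The flow is therefore global, and part~(a) gives the gap.

For part~(c), the $a$th copy of $SU(2)$ moves $x$ on a totally geodesic sphere with metric $d\vartheta_a^2+\frac14\sin^2(2\vartheta_a)\,d\phi^2$. The Hessian of $\log p$ in the unit angular direction is $2\tan^2\vartheta_a-2$. At a local minimum this is at most $\beta/\mu$. Stationarity then gives $|\grad\cJ|^2=4\mu^2\sum_a\tan^2\vartheta_a\le2r\mu(\beta+2\mu)$.
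\end{proof}

The proof of part~(b) uses only the size of the velocity that competes with the barrier. A disturbance of the state velocity of norm at most $\epsilon$ merely replaces $G$ by $G+4\epsilon$.

\section{Conclusion and outlook}

For simple-root circuits, the ability to represent the orbit is enough for QNG to train on it, given a uniform initial state and a small dither. The Fisher gap has a lower bound that depends only on the state and degenerates only on a complex hypersurface. The dither keeps the state at an inverse-polynomial distance from that hypersurface. Ordinary Tikhonov damping then reproduces the intrinsic velocity with polynomially many shots, without a gauge projector or surplus gates.

Three questions remain. We do not know whether damping alone can replace the dither for every Hamiltonian in the Lie algebra. Real Givens circuits require an argument that allows a real hypersurface to be crossed. General matchgate and long-range circuits lack a common Borel subalgebra, and it is open whether their Fisher gap admits a useful bound in terms of the state alone.

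\appendix

\section{Proof of the projector bound}
\label{app:gap}

We use one elementary degree bound here and in Appendix~\ref{app:shots}. In an irreducible representation of highest weight $\lambda$, the lowest weight lies $\sum_{\beta>0}\langle\lambda,\beta^\vee\rangle$ simple-root steps below $\lambda$. For $\|\lambda\|\le S$, the map $Z\mapsto e^Z$ on any $\fu_x$ is therefore a polynomial of degree at most $\poly$.

\begin{proof}[Proof of Lemma~\ref{lem:condition}]
By homogeneity take $o=[\Lambda]$. Let $I=\{i:(\Lambda,\alpha_i)>0\}$, and identify the fundamental weights $\omega_i$ with Cartan elements. For $i\in I$, define the holomorphic function
\begin{equation}
h_i(x)=e^{\ad Z}\omega_i,
\qquad x=e^Zo,\quad Z\in\fu_o .
\end{equation}

We first bound $h_i$. Let $e_i$ be a unit highest-weight vector of the representation with highest weight $\omega_i$, and note that $\|\omega_i\|\le\|\Lambda\|$. The stabilizer of $o$ fixes $[e_i]$, so $x\mapsto[\phi_i]$, with $\phi_i=e^Ze_i$, extends to an equivariant map on $\cO$. Since $\langle e_i|e^{\pm Z}=\langle e_i|$,
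\begin{equation}
(h_i(x),X)=\frac{\langle e_i|X|\phi_i\rangle}{\langle e_i|\phi_i\rangle}
\qquad(X\in\fg).
\end{equation}

If $X\in\fp_x$, the right side is an eigenvalue of $X$ and is at most $2S\|X\|$ in modulus. If $X\in\fu_x$ is a unit vector, it is the logarithmic derivative at $z=0$ of the polynomial $\langle e_i|e^{zX}|\phi_i\rangle$. This polynomial has degree at most $\poly$ and vanishes only where $e^{zX}x\in\Sigma_o$. By \eqref{eq:speed}, all its zeros have modulus at least $\delta/\sqrt{2S}$. Summing their reciprocals gives $\|h_i(x)\|\le\poly/\delta$.

The same bound holds within distance $\delta/2$ of $x$. For any $X\in\fg$, Cauchy's estimate along $z\mapsto e^{zX}x$ gives $\|dh_i(X\cdot x)\|\le\poly\cdot\|X\|/\delta^2$. Put $b=\Pi^o_xX$. Then $b\cdot x=X\cdot x$, and $h_i$ is equivariant under $\exp\fu_o$. Hence
\begin{equation}
\|h_i\|\le\frac{\poly}{\delta},
\qquad
\|[b,h_i]\|\le\frac{\poly}{\delta^2}\,\|X\| .
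\label{eq:hbounds}
\end{equation}

It remains to recover $b$ from these commutators with a polynomial of bounded degree. Let $\mathfrak z$ be the real span of the $\omega_i$ with $i\in I$. We claim that there are at most $\dim\fg$ elements $z_a\in\mathfrak z$ and an absolute constant $M$ such that
\begin{equation}
\sum_a\beta(z_a)^2\in\{1,\dots,M\}
\quad\text{for every root $\beta$ of $\fu_o$.}
\label{eq:casimir}
\end{equation}
It suffices to treat each simple ideal. For the five exceptional types, take the fundamental coweights indexed by $I$.

For a classical type, use standard coordinates, in which roots have the form $\pm\varepsilon_j\pm\varepsilon_k$, $\pm\varepsilon_j$, or $\pm2\varepsilon_j$. The equations $\alpha_j=0$ for $j\notin I$ define $\mathfrak z$. They make the coordinates constant on consecutive blocks and may force the last block to vanish. In type $D$ one may first have to reverse the sign of the last coordinate. Let the $z_a$ be the indicators of the free blocks, made traceless in type $A$. They span $\mathfrak z$, and the sum in \eqref{eq:casimir} lies in $\{0,1,2,4\}$. It is zero only for roots that vanish on $\mathfrak z$, and these do not occur in $\fu_o$. This proves the claim.

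Applying \eqref{eq:casimir} to $\beta=-\alpha_i$ shows that each $z_a$ has bounded coefficients in the basis $\omega_i$. Thus $\tilde z_a=e^{\ad Z}z_a$ also satisfies \eqref{eq:hbounds}. Put $\mathcal C=\sum_a(\ad\tilde z_a)^2$. Then
\begin{equation}
\|\mathcal C\|\le\poly/\delta^2,
\qquad
\|\mathcal Cb\|\le\poly\cdot\|X\|/\delta^3 .
\end{equation}
Since $e^{\ad Z}$ preserves $\fu_o$, the restriction of $\mathcal C$ to $\fu_o$ is diagonalizable with spectrum in $\{1,\dots,M\}$. Fix a polynomial $q$ with $q(j)=1/j$ on this set. Then $b=q(\mathcal C)\,\mathcal Cb$, so $\|b\|\le(S/\delta)^C\|X\|$. Passing to the Hilbert--Schmidt norm costs a factor of at most $\sqrt S$.
\end{proof}

\section{Proofs for the finite-shot analysis}
\label{app:shots}

\subsection{Local charts and the tube estimate}

For $x\in\cO$ use the chart $\varphi_x(Z)=e^Zx$ on $\fu_x$. When $\|Z\|\le1/\poly$, we have $\|e^Z-I\|_\op\le1/2$, and the derivatives of $e^Z$ of order at most three are bounded by $\poly$. The metric coefficients are second derivatives of $\log\|e^Z|x\rangle\|^2$. They and their first derivatives are therefore bounded by $\poly$. The first two derivatives of $E_A\circ\varphi_x$ are bounded by $\poly\cdot\|A\|_\op$.

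Together with \eqref{eq:speed}, this gives a radius $R_0=1/\poly$ such that, on $\|Z\|\le R_0$,
\begin{equation}
\tfrac12\|Y\|\le|d\varphi_x(Y)|\le\poly\cdot\|Y\| .
\label{eq:chart}
\end{equation}
On the same ball, the coordinate expression $w_A$ of $v_A$ is bounded and Lipschitz with constant $\poly\cdot\|A\|_\op$. In particular, the covariant derivatives of $v_A$ and of $x\mapsto X\cdot x$ are bounded on $\cO$ by $\poly\cdot\|A\|_\op$ and $\poly\cdot\|X\|$, respectively.

We use the codimension-two case of the tube theorem of Basu and Lerario \cite{BasuLerario2023}, in the following form. Let $\mathcal Z\subset\mathbb R^m$ be the common zero set of polynomials of degree at most $D$, with $\dim\mathcal Z\le m-2$. A uniform point of any ball of radius $R$ lies within $\delta$ of $\mathcal Z$ with probability at most $C(mD\delta/R)^2$. No smoothness of $\mathcal Z$ is required.

The set $\varphi_x^{-1}(\Sigma_o)$ is the zero set of the complex polynomial $\langle o|e^Z|x\rangle$. Its degree is at most $\poly$, and it is not identically zero because the chart has dense image. Suppose that $\|Z\|\le R_0/2$ and $d(\varphi_x(Z),\Sigma_o)<\delta\le R_0/4$. Lifting a short path and using \eqref{eq:chart} shows that $Z$ is within $2\delta$ of this zero set. Hence, for $Z$ uniform in any ball of radius $R\le1$,
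\begin{equation}
\Pr\bigl[\|Z\|\le R_0/2,\ d(\varphi_x(Z),\Sigma_o)<\delta\bigr]\le\poly\cdot(\delta/R)^2 .
\label{eq:tube}
\end{equation}
For $\delta>R_0/4$ the bound is trivial after enlarging $\poly$.

\subsection{One step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $v=v_{H+\zeta}$ and $B=B_\theta$. We have $|v|\le1$, $\|B\|\le\poly$, and $g=-4B^*v$. The exact damped direction $u^0=-(F+\gamma I)^{-1}g$ satisfies
\begin{equation}
Bu^0-v=-\gamma\,(4BB^*+\gamma I)^{-1}v ,
\end{equation}
whose norm is at most $\gamma/f(\theta)$. Since $\widehat F+\gamma I\succeq(\gamma/2)I$, the resolvent identity gives $\|u-u^0\|\le\poly\cdot\xi/\gamma^2$ and $\|u\|\le\poly/\gamma$. This proves the bound at the start of the step.

During the step, $\dot x=X(t)\cdot x$ with $X(t)=\sum_j\Ad_{U_1(t)\cdots U_j(t)}u_j$. Here $\|X\|\le\sqrt\ell\,\|u\|$ and $\|\dot X\|\le2\ell\|u\|^2$. The covariant derivative of $\dot x-v(x)$ along the curve is thus at most $\poly/\gamma^2$. Integrating over a time at most $\eta$ completes the proof.
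\end{proof}

\subsection{One epoch}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
For part~(a), let $V\in K$ be Haar, and let $Z$ be independent and uniform in the ball of radius $R_0/2$ in $\fu_{[\Lambda]}$. Then $Ve^Z[\Lambda]$ is uniform on $\cO$. Condition on $V$ and apply \eqref{eq:tube} with base point $V^{-1}o$.

For the other parts, work in the chart at $x$. Take $\tau\le R_0/8$, and no larger than the reciprocal of the common Lipschitz bound for the fields $w_{H+\zeta}$. The curves in the statement have speed at most $2$, so they remain in $\|Z\|\le R_0/2$. Gr\"onwall's inequality and \eqref{eq:chart} give part~(c).

For part~(b), decompose orthogonally $\zeta=\zeta_0+z+z^*$, with $z\in\fu_x$ and $\zeta_0\in\fp_x\cap\gH$. Given $\zeta_0$, the vector $z$ is uniform in a ball of real dimension $2n$ and radius
\[
\varrho_1=\sqrt{(\varrho^2-\|\zeta_0\|^2)/2}.
\]
The variable $2\varrho_1^2/\varrho^2$ has law $\mathrm{Beta}(n+1,\frac12\dim\fg-n)$, so
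\begin{equation}
\mathbb E\,\varrho_1^{-2}=\frac{\dim\fg}{n\varrho^2}.
\label{eq:radius}
\end{equation}

Fix $\zeta_0$ and let $Z_t(z)$ be the coordinate of $y_t$. The field $w_\zeta$ is linear in $\zeta$, and $w_\zeta(0)=-z/2$. For two values $z,z'$, Gr\"onwall's inequality first gives $\|Z_t(z)-Z_t(z')\|\le\poly\cdot t\|z-z'\|$. Substituting this into the difference of the two equations and using $\|Z_t\|\le2t$ gives
\begin{equation}
\Bigl\|Z_t(z)-Z_t(z')+\frac t2(z-z')\Bigr\|\le\poly\cdot t^2\,\|z-z'\| .
\end{equation}

After decreasing $\tau$ by a polynomial factor, $Z_t$ is therefore bi-Lipschitz with constants $\frac t2(1\pm\frac1{4n})$. Its image lies in the ball about $Z_t(0)$ of radius $R=\frac t2(1+\frac1{4n})\varrho_1$. Its law is at most
\[
\left(\frac{1+1/4n}{1-1/4n}\right)^{2n}<3
\]
times the uniform law on that ball. By \eqref{eq:tube}, the conditional probability that $d(y_t,\Sigma_o)<\delta$ is at most $\poly\cdot\delta^2/(t\varrho_1)^2$. Averaging with \eqref{eq:radius} proves part~(b).
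\end{proof}

\end{document}
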